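# Degeneracy of the smooth test for equality of copulas: a threshold at one half for Spearman's rho

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth test of Ngounou Bakam and Pommeret compares $K$ copulas, which need not have densities. It is normalized by the asymptotic variance $\sigma^2$ of the first copula coefficient, Spearman's $\rho$. We ask how strong the dependence must be before this variance can vanish, and we show that the answer is $|\rho|=1/2$. Below this threshold the smallest possible variance has exact order $(1/2-|\rho|)^{3/2}$, and it equals $3/10$ at $\rho=0$. For independent samples with sizes of order $N$, the chi-square approximation is uniform over all copulas with $|\rho|\le 1/2-\eta_N$ if and only if $N^{2/3}\eta_N\to\infty$. When the variance vanishes, perfect monotone dependence aside, the test keeps its asymptotic level for balanced samples, while its level can be arbitrarily close to one for unbalanced samples.

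## 1. Introduction and motivations

Comparing the dependence structures of several populations amounts to comparing their copulas. The margins being unknown, this is usually done by dividing a difference of rank statistics by an estimate of its standard deviation. The usual limit theory then requires a positive asymptotic variance.

For a single sample, Hoeffding [7] proved the asymptotic normality of Spearman's rho and Kendall's tau under this non-degeneracy condition. A recent account, including variance estimation, is [12]. Upper bounds for the variance of a rank correlation go back to Daniels and Kendall [3]. In the other direction, the closest work is that of Pinelis [11]. He showed that both coefficients are non-degenerate if the support has positive area, or if it contains the four vertices and an interior point of a rectangle parallel to the axes. Such conditions leave out many singular copulas, and they give no uniform lower bound.

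For two samples, Rémillard and Scaillet [13] compare empirical copulas, assuming continuous partial derivatives. Baringhaus and Grübel [2] compare pattern frequencies, and validate their bootstrap under a non-degeneracy condition.

For $K\ge2$ samples, Ngounou Bakam and Pommeret [10] compare Legendre moments, which they call copula coefficients. Their test is intended for all continuous random vectors, including singular ones, and for unequal sample sizes. Under the null hypothesis their selection rules retain a single coefficient, Spearman's $\rho$. Their chi-square limit therefore rests on the positivity of its asymptotic variance $\sigma^2$, which is left implicit.

This variance is zero under perfect monotone dependence. We ask: *how weak can the dependence be at a copula where it is zero?* We have found no earlier treatment of this question. For Kendall's tau there is no restriction, since every value in $[-1,1]$ is taken by a degenerate copula. For Spearman's rho, we prove that no copula with $|\rho|<1/2$ is degenerate and that exactly two with $|\rho|=1/2$ are. We find the order of the smallest variance near this threshold, and deduce how closely the threshold can be approached before the chi-square calibration stops being uniform. We also obtain the null limit at degenerate copulas.

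Section 2 recalls the test. Section 3 gives the results on the variance, and Section 4 their consequences for the test. Section 5 discusses related procedures and Section 6 concludes. The proofs are collected in Appendix A.

## 2. Notation and null hypothesis

We observe $K$ independent iid samples of sizes $\mathbf n=(n_1,\dots,n_K)$ from $p$-variate laws with continuous margins and copulas $C_1,\dots,C_K$. The null hypothesis is
$$H_0:\ C_1=\dots=C_K .$$
The sizes tend to infinity, and each ratio $n_\ell/(n_\ell+n_m)$ has a limit in $(0,1)$. We write $N=n_1+n_2$ and $a=\lim n_1/N$.

Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $L_1(u)=\sqrt3(2u-1)$. Let $\widehat U^{(\ell)}_{i,j}$ be the rank of observation $i$ in component $j$ of sample $\ell$, divided by $n_\ell$. The copula coefficients $\rho_{\mathbf j}=\int\prod_r L_{j_r}(u_r)\,dC$ are estimated by
$$\widehat\rho^{(\ell)}_{\mathbf j}=\frac1{n_\ell}\sum_{i=1}^{n_\ell}L_{j_1}(\widehat U^{(\ell)}_{i,1})\cdots L_{j_p}(\widehat U^{(\ell)}_{i,p}).$$
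The indices with at least two nonzero entries are listed by increasing total degree, starting from $\mathbf j_1=(1,1,0,\dots,0)$. Put
$$V_k^{(\ell,m)}=\frac{n_\ell n_m}{n_\ell+n_m}\sum_{i\le k}\big(\widehat\rho^{(\ell)}_{\mathbf j_i}-\widehat\rho^{(m)}_{\mathbf j_i}\big)^2 .$$

The statistic $V$ of [10] is built in three steps.

1. For each pair of samples, retain the smallest $k\le d(\mathbf n)$ that maximizes $V_k^{(\ell,m)}-kp_{\mathbf n}$.
2. Form the partial sums of the retained statistics over the pairs, beginning with $(1,2)$. Select one of them in the same way, with a penalty $q_{\mathbf n}$ per pair.
3. Divide by $\widehat\sigma^2(1,2)=(1-a)\widehat\sigma_1^2+a\widehat\sigma_2^2$.

Here $\widehat\sigma_\ell^2$ is the empirical variance, within sample $\ell$, of
$$M_i=L_1(\widehat U_{i,1})L_1(\widehat U_{i,2})+\frac{2\sqrt3}{n_\ell}\sum_{k=1}^{n_\ell}\sum_{r=1}^2\big(\mathbf 1\{\widehat U_{i,r}\le \widehat U_{k,r}\}-\widehat U_{k,r}\big)L_1(\widehat U_{k,3-r}).$$
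We set $V=0$ if the denominator vanishes. The test compares $V$ with a $\chi^2_1$ quantile. As in [10], we assume

**(A)** $\quad d(\mathbf n)^{p+5}=o\big(\min(p_{\mathbf n},q_{\mathbf n})\big)$.

Only the first two components affect the null limit. From now on $C$ denotes their bivariate copula. For $(U_1,U_2)\sim C$, let $\mu$ be the law of
$$Z=(X,Y)=(2U_1-1,\ 2U_2-1).$$
The first copula coefficient is Spearman's rho, $\rho=\rho(C)=3\,\mathbb E(XY)$. Define
$$\varphi(x)=\mathbb E\{\operatorname{sgn}(X-x)Y\},\qquad \psi(y)=\mathbb E\{\operatorname{sgn}(Y-y)X\},$$
and $h_1(x,y)=xy+\varphi(x)+\psi(y)$. Under $H_0$, the variance in Theorem 2 of [10] is
$$\sigma^2(C)=9\,\mathbb V\{h_1(Z)\}.$$
We call $C$ *degenerate* if $\sigma^2(C)=0$. The *reflection* $(X,Y)\mapsto(X,-Y)$ changes the sign of $\rho$ and preserves $\sigma^2$.

We shall use the kernel of Hoeffding [7],
$$h(z_1,z_2,z_3)=\frac12\sum_{(i,j,k)}\operatorname{sgn}(x_i-x_j)\operatorname{sgn}(y_i-y_k),$$
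where the sum runs over the permutations of $(1,2,3)$. Without ties, $h=1$ if at most one of the three pairs is discordant, and $h=-1$ otherwise. For independent copies $Z,Z'$, we have $h_1(z)=\mathbb E\,h(z,Z,Z')$ and $\mathbb E\,h_1(Z)=\rho$. Finally, let $\tau$ be Kendall's tau, let $h_2(z,z')=\mathbb E\,h(z,z',Z)$, and put
$$g(z)=3\{h_1(z)-\rho\},\qquad \kappa(z,z')=3\{h_2(z,z')-h_1(z)-h_1(z')+\rho\}.$$

## 3. One-sample case

We begin with elementary examples. Let $B_k$ be the ordinal sum (see [9]) of $k$ countermonotone blocks of equal size. Then $h=-1$ exactly when the three points fall in the same block. Hence $h_1$ is constant, and $B_k$ is degenerate with $\rho=1-2/k^2$. In particular $B_2$, which corresponds to $Y=\operatorname{sgn}X-X$, has $\rho=1/2$.

Our main result states that no degenerate copula has a smaller value of $|\rho|$.

**Theorem 1.** *Every copula with $|\rho(C)|\le1/2$ satisfies*
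$$\sigma^2(C)\ \ge\ \frac1{12}\Big(\frac12-|\rho(C)|\Big)^{3/2}.$$
*The only degenerate copulas with $|\rho(C)|\le 1/2$ are $B_2$ and its reflection.*

No smoothness or support condition is needed. The proof shows that, in this range of $\rho$, the mean of $h_1$ is strictly larger on $\{XY>0\}$ than on $\{XY<0\}$ whenever both sets have positive mass.

To describe the sharpness of the bound, let
$$v(r)=\inf\{\sigma^2(C):\ \rho(C)=r\}.$$

**Theorem 2.**

1. *For $|r|\le1/2$,*
$$\tfrac1{12}\big(\tfrac12-|r|\big)^{3/2}\le v(r)\le5\big(\tfrac12-|r|\big)^{3/2}.$$
2. *We have $v(0)=3/10$. This value is attained by the uniform law on $\{|x|+|y|=1\}$.*
3. *Every $r$ with $|r|\in\big[\frac12,\frac{257}{512}\big]\cup\big[\frac{127}{128},1\big]$ is the Spearman's rho of a degenerate copula.*

For comparison, $\sigma^2=1$ under independence. Part 3 shows that $1/2$ is not an isolated exceptional value, since $v$ vanishes on a whole interval beginning there. Its proof is in the spirit of Hall's theorem on sums of continued fractions [6]. We have not optimized the two intervals.

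## 4. Two-sample and $K$-sample cases

The results of this section hold for every $K\ge2$. Write $\mathbb P_C$ for any null distribution whose first two components have copula $C$. The exponent $3/2$ determines the range in which the chi-square calibration is uniform.

**Theorem 3.** *Assume* **(A)**, *and let $0\le\eta_N\le1/2$. Then*
$$\sup_{C:\ |\rho(C)|\le 1/2-\eta_N}\ \sup_{t}\ \big|\mathbb P_C(V\le t)-\mathbb P(\chi_1^2\le t)\big|\longrightarrow0$$
*if and only if $N^{2/3}\eta_N\to\infty$.*

**Remark 1.** Requiring a density does not enlarge this range. For fixed sample sizes the law of the ranks is continuous in the copula, so the singular examples in the proof can be replaced by sufficiently close Bernstein copulas.

We now turn to degenerate copulas. We leave out the comonotone and countermonotone ones, for which the first estimated coefficient is deterministic. Let $(\lambda_j)$ be the nonzero eigenvalues of the integral operator with kernel $\kappa$ on $L^2(\mu)$. For independent standard normal variables $\Gamma_{\ell j}$, put
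$$Q_\ell=3(\tau-\rho)+\sum_j\lambda_j(\Gamma_{\ell j}^2-1),\qquad S_\ell=4\sum_j\lambda_j^2\Gamma_{\ell j}^2,\qquad \ell=1,2 .$$

**Theorem 4.** *Assume* **(A)** *and $H_0$. Let $C$ be degenerate, and neither comonotone nor countermonotone. Then $\kappa\neq0$, and $V$ converges in law to*
$$V_\infty=\frac{\{(1-a)Q_1-aQ_2\}^2}{(1-a)^2S_1+a^2S_2}.$$
*Moreover, for every $t>0$:*

1. *if $a=1/2$, then $\limsup\mathbb P_C(V>t)\le\mathbb P(\chi^2_1>t)$;*
2. *if $a\neq1/2$, then $\lim_{k\to\infty}\liminf_{N\to\infty}\mathbb P_{B_k}(V>t)=1$.*

Thus, outside the two excluded cases, the test keeps its asymptotic level at every fixed copula if and only if the first two samples are asymptotically balanced. In that case $V_\infty$ is the Wald statistic of a bilinear form. The conservativeness of such statistics is familiar in finite dimension [4, 5].

Uniform control of the level can be restored by inflating the variance, a device used by Shi [15] for Vuong's test. Let $V^*$ be defined as $V$, but with denominator $\widehat\sigma^2(1,2)+(\log N)/N$. Clearly $V^*=V\{1+o_{\mathbb P}(1)\}$ whenever $\widehat\sigma^2(1,2)$ has a positive limit.

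**Corollary 1.** *Assume* **(A)**. *For every $a\in(0,1)$ and $t>0$,*
$$\sup_C\mathbb P_C(V^*>t)\longrightarrow\mathbb P(\chi_1^2>t),$$
*where the supremum is over all copulas.*

## 5. Other similar tests

**One-sample inference.** Studentized tests of $\rho=0$ and confidence intervals for $\rho$ are studied in [1, 12]. Below the threshold, studentization needs no separate non-degeneracy assumption.

**Corollary 2.** *Fix $r<1/2$. For one sample of size $n$, the statistic $\sqrt n(\widehat\rho_{\mathbf j_1}-\rho)/\widehat\sigma$ converges in law to $\mathcal N(0,1)$, uniformly over all distributions with continuous margins and $|\rho|\le r$.*

**Kendall's tau.** Here there is no threshold. The first projection of Kendall's kernel is $4C(u,v)-2u-2v+1$. Consider the uniform law on the boundary of the rectangle with vertices $(\theta,0)$, $(1,1-\theta)$, $(1-\theta,1)$ and $(0,\theta)$. It is a copula, and on the four sides $C(u,v)$ equals $0$, $u$, $v$ or $u+v-1$. On each side the projection equals $1-2\theta$. Every value of $\tau$ is therefore taken by a copula that is degenerate for Kendall's statistic.

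**Paired samples.** The independence of the samples is essential in Theorem 3. For paired data the normalizing variance is $\mathbb V\{g(Z^{(1)})-g(Z^{(2)})\}$. It vanishes whenever $C$ is radially symmetric and $Z^{(2)}=-Z^{(1)}$, whatever the value of $\rho$.

## 6. Conclusion

The value of Spearman's rho alone can guarantee its non-degeneracy, and $(-1/2,1/2)$ is the largest interval around zero on which it does. For the smooth test, this gives a uniform chi-square calibration up to a window of width $N^{-2/3}$ at the threshold. At degenerate copulas, validity depends on the balance of the design.

Two questions remain open.

- We have found the order of $v$ on $(-1/2,1/2)$, but its exact value only at zero.
- We have not determined all the zeros of $v$ above $1/2$. For instance, we know of no degenerate copula with $5/8<\rho<7/9$.

## Appendix A: Proofs

For laws on the plane, let $H(\nu_1,\nu_2,\nu_3)=\int h\,d\nu_1d\nu_2d\nu_3$. This form is symmetric and trilinear. Define the functions
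$$x_\nu=\int\operatorname{sgn}(x-x')\,d\nu(z'),\qquad y_\nu=\int\operatorname{sgn}(y-y')\,d\nu(z').$$
The definition of $h$ gives
$$H(\nu,\nu,\nu')=\int x_\nu y_\nu\,d\nu'+\int(x_\nu y_{\nu'}+x_{\nu'}y_\nu)\,d\nu. \tag{1}$$
We also use the following identity, valid for any two variables $u,v$ that are each uniform on $[0,1]$:
$$3\,\mathbb E(uv)=\tfrac12+\tfrac32\,\mathbb E(u+v-1)^2. \tag{2}$$

### Two lemmas for Theorem 1

**Lemma 1.** *Let $u,v$ be uniform on $[0,1]$, with arbitrary joint law. Let $F,G:[0,1]\to[0,1]$ be nondecreasing, with integrals $\bar F,\bar G$. Then*
$$\mathbb E\{uG(v)+vF(u)-F(u)G(v)\}\ \ge\ \tfrac18\,(\bar F+\bar G-2\bar F\bar G)^2 .$$

*Proof.* We first take $F=\mathbf 1_{(s,1]}$ and $G=\mathbf 1_{(t,1]}$, and call the left side $\gamma(s,t)$. Then
$$\gamma(s,t)=\mathbb E(u;\,u\le s,v>t)+\mathbb E(v;\,u>s,v\le t)+\mathbb E(u+v-1;\,u>s,v>t).$$
Let $c=\mathbb P(u>s,v>t)$. The three events have probabilities $1-t-c$, $1-s-c$ and $c$.

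Suppose that $s+t\ge1$, so that $u+v-1\ge(u-s)+(v-t)$. If a variable with density at most one is nonnegative on an event of probability $b$, its integral over that event is at least $b^2/2$. Using this four times, and then the Cauchy–Schwarz inequality,
$$\gamma(s,t)\ge\tfrac12\{(1-t-c)^2+(1-s-c)^2+c^2+c^2\}\ge\tfrac18(2-s-t)^2 .$$

Replacing $(u,v,F(u),G(v))$ by $(1-u,1-v,1-F(u),1-G(v))$ adds $1-u-v$ to the integrand, and so preserves its mean. For $s+t\le1$ the previous bound therefore gives $\gamma(s,t)\ge(s+t)^2/8$. Since $0\le s+t-2st\le\min(s+t,\,2-s-t)$, in both cases
$$\gamma(s,t)\ge\tfrac18(s+t-2st)^2 .$$

In general, $F$ and $G$ agree almost everywhere with the distribution functions of variables $\alpha,\beta\in[0,1]$, whose means are $1-\bar F$ and $1-\bar G$. Take these variables independent. The left side of the lemma is then $\mathbb E\,\gamma(\alpha,\beta)$. Jensen's inequality completes the proof, because $s+t-2st$ is invariant under $(s,t)\mapsto(1-s,1-t)$. ∎

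**Lemma 2.** *Let $\mu_+$ and $\mu_-$ be laws with continuous margins. Suppose that $\mu_+$ gives mass $1/2$ to each quadrant of $\{xy>0\}$, and $\mu_-$ to each quadrant of $\{xy<0\}$. Let $t_k$ be the value of $H$ when $k$ arguments equal $\mu_-$ and the others equal $\mu_+$. Then $t_0\ge1/2$, $t_3\le-1/2$, and*
$$\max\big\{t_1-t_2,\ \ t_1-\tfrac12,\ \ -\tfrac12-t_2\big\}\ \ge\ \tfrac1{64}.$$

*Proof.* Write $\mathbb E_\pm$ for expectation under $\mu_\pm$. The functions $x_{\mu_\pm}$ and $y_{\mu_\pm}$ are nondecreasing in $x$ and $y$ respectively, and vanish at zero. Put $u_\pm=|x_{\mu_\pm}|$ and $v_\pm=|y_{\mu_\pm}|$.

Under $\mu_+$, conditionally on either of its quadrants, $u_+$ and $v_+$ are uniform on $[0,1]$. The same holds for $u_-$ and $v_-$ under $\mu_-$. By (1) and (2),
$$t_0=3\,\mathbb E_+(u_+v_+)\ge\tfrac12,\qquad t_3=-3\,\mathbb E_-(u_-v_-)\le-\tfrac12 .$$
Formula (1) also gives
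$$\begin{aligned}t_1&=\mathbb E_+(u_+v_-+u_-v_+)-\mathbb E_-(u_+v_+),\\ t_2&=\mathbb E_+(u_-v_-)-\mathbb E_-(u_+v_-+u_-v_+).\end{aligned} \tag{3}$$
Subtracting,
$$t_1-t_2=\mathbb E_+(u_+v_-+v_+u_--u_-v_-)+\mathbb E_-(u_-v_++v_-u_+-u_+v_+). \tag{4}$$

Number the half-axes $x>0$, $y>0$, $x<0$, $y<0$ cyclically by $j=1,\dots,4$, and put
$$\begin{aligned}m_1&=\mathbb E_-(u_+\mid X>0),& m_2&=\mathbb E_-(v_+\mid Y>0),\\ m_3&=\mathbb E_-(u_+\mid X<0),& m_4&=\mathbb E_-(v_+\mid Y<0).\end{aligned}$$
Thus $m_j$ is the probability that a coordinate drawn from $\mu_+$ is closer to zero than an independent one drawn from $\mu_-$, given that both lie on half-axis $j$. Exchanging the subscripts $+$ and $-$ therefore turns $m_j$ into $1-m_j$. Let $m$ be the average of the four numbers $m_j$.

Consider the quadrant between half-axes $j$ and $j+1$. If it is charged by $\mu_+$, then on it $u_-$ is almost surely a nondecreasing function of $u_+$. Indeed, $|X|$ is the conditional quantile function evaluated at $u_+$, and $u_-$ is nondecreasing in $|X|$. Likewise $v_-$ is a nondecreasing function of $v_+$. If the quadrant is charged by $\mu_-$, the same holds with the subscripts exchanged.

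Lemma 1 therefore applies in each quadrant. The conditional mean of the corresponding integrand in (4) is at least $c_j^2/8$, where
$$c_j=m_j+m_{j+1}-2m_jm_{j+1}.$$
Each quadrant has weight $1/2$, so
$$t_1-t_2\ge\frac1{16}\sum_jc_j^2\ge\frac1{64}\Big(\sum_jc_j\Big)^2 .$$

Place independent Bernoulli variables with means $m_j$ around a cycle. Then $\sum_jc_j$ is the expected number of unequal neighbouring pairs. This number is at least two unless all four variables agree. By the arithmetic–geometric mean inequality, they all agree with probability at most $m^4+(1-m)^4$. Hence
$$t_1-t_2\ge\tfrac1{16}\{1-m^4-(1-m)^4\}^2. \tag{5}$$

Next, $\mathbb E_-(u_++v_+)=2m$ and $\mathbb E_+(u_-+v_-)=2(1-m)$. The inequalities $s+t-1\le st\le(s+t)/2$ on $[0,1]^2$, applied in (3), give
$$t_1\ge1-3m,\qquad t_2\le2-3m .$$
If $m\le0.16$, then $t_1-\frac12\ge0.02>\frac1{64}$. If $m\ge0.84$, then $-\frac12-t_2\ge0.02$. Otherwise,
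$$m^4+(1-m)^4\le0.16^4+0.84^4<\tfrac12,$$
and (5) gives $t_1-t_2\ge\frac1{64}$. ∎

### Proof of Theorem 1

Let $\eta=\frac12-|\rho|\ge0$, $\pi=\mathbb P(XY>0)$ and $\bar\pi=1-\pi$.

If $\pi=1$, then $\rho=3\,\mathbb E|XY|$. By (2) and $\rho\le1/2$, this forces $|X|+|Y|=1$, so that $C=B_2$. Similarly, $\pi=0$ gives the reflection of $B_2$. In both cases $\eta=0$ and $C$ is degenerate.

Assume now that $0<\pi<1$, and let $\mu_\pm$ be the law of $Z$ given $\pm XY>0$. Both margins of $\mu$ have median zero, so opposite quadrants have equal mass. Lemma 2 thus applies.

Put $\Delta=\mathbb E_+h_1-\mathbb E_-h_1$. Since $\mathbb E_\pm h_1=H(\mu_\pm,\mu,\mu)$ and $\mu=\pi\mu_++\bar\pi\mu_-$,
$$\begin{aligned}\rho+\bar\pi\Delta&=\mathbb E_+h_1=\pi^2t_0+2\pi\bar\pi t_1+\bar\pi^2t_2,\\ \rho-\pi\Delta&=\mathbb E_-h_1=\pi^2t_1+2\pi\bar\pi t_2+\bar\pi^2t_3 .\end{aligned}$$
Set $A_+=\pi^2(t_0-\rho)/\bar\pi$ and $A_-=\bar\pi^2(\rho-t_3)/\pi$. The two equations become
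$$\begin{aligned}\Delta&=A_++2\pi(t_1-\rho)+\bar\pi(t_2-\rho),\\ \Delta&=A_--\pi(t_1-\rho)-2\bar\pi(t_2-\rho).\end{aligned}$$
Eliminating $t_2$, and then $t_1$, gives the first two identities below. The third is their average with weights $\bar\pi$ and $\pi$.
$$\begin{aligned}3\Delta&=2A_++A_-+3\pi(t_1-\rho),\\ 3\Delta&=A_++2A_-+3\bar\pi(\rho-t_2),\\ 3\Delta&=(1+\bar\pi)A_++(1+\pi)A_-+3\pi\bar\pi(t_1-t_2).\end{aligned} \tag{6}$$

Let $w=\pi\bar\pi$. By Lemma 2, $t_0-\rho\ge\eta$ and $\rho-t_3\ge\eta$. Therefore $A_\pm\ge0$ and
$$A_++A_-\ge\frac{\eta(\pi^3+\bar\pi^3)}{w}\ge\frac{\eta}{4w}.$$
By the same lemma, one of $t_1-\rho$, $\rho-t_2$ and $t_1-t_2$ is at least $1/64$. The corresponding line of (6) yields
$$3\Delta\ge\frac{\eta}{4w}+\frac{3w}{64}>0 .$$

The variance of $h_1$ is at least that of its conditional mean given $\operatorname{sgn}(XY)$, which is $w\Delta^2$. Hence $\sigma^2(C)>0$, even when $\eta=0$. Finally, the arithmetic–geometric mean inequality for four terms gives
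$$\sigma(C)\ \ge\ 3\cdot\frac{\eta}{12\sqrt w}+\frac{3w^{3/2}}{64}\ \ge\ 4\Big(\frac\eta{12}\Big)^{3/4}\Big(\frac3{64}\Big)^{1/4}.$$
The square of the right side is $\eta^{3/2}/12$. ∎

### Proof of Theorem 2

Since $\mathbb EY=0$, we have
$$\varphi(x)=\int_x^1\mathbb E(Y\mid X=t)\,dt,\qquad\varphi(\pm1)=0, \tag{7}$$
and similarly for $\psi$.

**Part 1.** The lower bound is Theorem 1. For the upper bound, let $X$ be uniform on $[-1,1]$ and let $\varepsilon$ be an independent fair sign. For $0\le\delta\le1/2$, put
$$Y_\delta=\begin{cases}\operatorname{sgn}X-X&\text{if }\delta<|X|<1-\delta,\\ \varepsilon\,(\operatorname{sgn}X-X)&\text{otherwise.}\end{cases}$$
Then $|Y_\delta|=1-|X|$, and the sign of $Y_\delta$ is fair and independent of $|X|$. So $(X,Y_\delta)$ defines a copula $D_\delta$, which is exchangeable and radially symmetric. By (7),
$$\varphi(x)=\psi(x)=\int_{|x|}^1(1-t)\mathbf 1\{\delta<t<1-\delta\}\,dt .$$
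It follows that
$$h_1(X,Y_\delta)=\begin{cases}\frac12-\delta^2&\text{if }\delta<|X|<1-\delta,\\ \frac12-\delta+\varepsilon|X|(1-|X|)&\text{otherwise.}\end{cases} \tag{8}$$
Taking the mean and the variance,
$$\begin{aligned}\tfrac12-\rho(D_\delta)&=3\delta^2\big(1-\tfrac23\delta\big),\\ \sigma^2(D_\delta)&=6\delta^3\big(1-\tfrac32\delta+\tfrac35\delta^2\big)+18\delta^3(1-\delta)^2(1-2\delta).\end{aligned} \tag{9}$$
As $\delta$ runs over $[0,1/2]$, $\rho(D_\delta)$ takes every value in $[0,1/2]$. Moreover,
$$\sigma^2(D_\delta)\le24\delta^3(1-\delta)\le24\delta^3\big(1-\tfrac23\delta\big)^{3/2}=\tfrac8{\sqrt3}\big\{\tfrac12-\rho(D_\delta)\big\}^{3/2},$$
and $8/\sqrt3<5$. Reflection covers negative $r$.

**Part 2.** By (7) and an integration by parts,
$$2\,\mathbb E\{XY\varphi(X)\}=-\int_{-1}^1x\varphi'(x)\varphi(x)\,dx=\mathbb E\,\varphi(X)^2 .$$
The same holds for $\psi$. Expanding $\mathbb E\,h_1^2$ therefore gives
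$$\tfrac19\sigma^2(C)=\mathbb E(X^2Y^2)+\mathbb E\,\varphi(X)^2+\mathbb E\,\psi(Y)^2+\mathbb E\{\varphi(X)+\psi(Y)\}^2-\rho^2 .$$
By the rearrangement inequality, $\mathbb E(X^2Y^2)\ge\int_0^1t^2(1-t)^2dt=1/30$. Hence $v(0)\ge3/10$. By (9), equality holds for $D_{1/2}$.

**Part 3.** The set of copulas is weakly compact. Both $\rho$ and
$$\sigma^2=9\,\mathbb E\{h(Z_1,Z_2,Z_3)h(Z_1,Z_4,Z_5)\}-9\rho^2$$
are continuous on it, because $h$ is bounded and is continuous outside the null set of ties. Therefore
$$\mathcal S=\Big\{\sqrt{2/(1-\rho(C))}\ :\ C\text{ degenerate},\ \rho(C)<1\Big\}$$
is closed in $[1,\infty)$. It contains the positive integers, by the examples $B_k$.

The set $\mathcal S$ is stable under addition. Indeed, take degenerate copulas corresponding to $s_1,s_2\in\mathcal S$, and form their ordinal sum with weights $w_i=s_i/(s_1+s_2)$. A triple that meets both blocks has $h=1$. Hence, on block $i$,
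$$1-h_1=w_i^2\cdot\frac2{s_i^2}=\frac2{(s_1+s_2)^2},$$
which does not depend on $i$.

By reflection, $s\in\mathcal S$ and $s>1$ imply $1+e(s)\in\mathcal S$, where
$$e(s)=(1-s^{-2})^{-1/2}-1 .$$
At $s=2,3,5,8,13,16$, the values of $e$ are, to five decimals,
$$0.15470,\quad0.06066,\quad0.02062,\quad0.00791,\quad0.00297,\quad0.00196 .$$
In the list formed by $1$ and these six values, the successive ratios are smaller than $7,3,3,3,3,2$. By repeated division with remainder, every number in $[0,1)$ is a sum of at most $6+2+2+2+2+1=15$ of these values and a remainder in $[0,e(16))$.

Apply this to the fractional part of $s\ge16$. We obtain $s=s_0+1+b$, where $0\le b<e(16)$ and $s_0$ is a sum of $\lfloor s\rfloor-1$ terms of the form $1$ or $1+e(j)$. In particular $s_0\in\mathcal S$. If $b=0$, then $s\in\mathcal S$. Otherwise $b=e(s')$ for some $s'>16$.

Let $\omega=\sup_{s\ge16}\operatorname{dist}(s,\mathcal S)$, which is finite. A point $s''\in\mathcal S$ nearest to $s'$ satisfies $s''\ge16$. Since $s_0+1+e(s'')\in\mathcal S$ and $|e'|\le1/2$ on $[16,\infty)$, we get $\operatorname{dist}(s,\mathcal S)\le\omega/2$. Thus $\omega=0$, and $\mathcal S\supset[16,\infty)$.

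It follows that $\mathcal S$ contains $[1,1+e(16)]$, and so also $[2,2+2e(16)]$. Under $\rho=1-2/s^2$, the intervals $[2,2+2e(16)]$ and $[16,\infty)$ become $[\frac12,\frac{257}{512}]$ and $[\frac{127}{128},1)$. The comonotone copula and reflection give the remaining values. ∎

### Reduction of the test statistic

We first check that the selection argument of [10] is uniform in the copula. Write $d=d(\mathbf n)$. The first $d$ indices have total degree at most $d+1$. On $[0,1]$,
$$|L_j|\le\sqrt{2j+1},\qquad|L_j'|\le j(j+1)\sqrt{2j+1}.$$
For a univariate empirical distribution function, the inequality $\mathbb P(\|\widehat F-F\|_\infty>t)\le2e^{-2nt^2}$ of [8] gives $\mathbb E\|\widehat F-F\|_\infty^2\le1/n$.

Compare $\widehat\rho_{\mathbf j}^{(\ell)}$, by the mean value theorem, with the iid average computed from the true margins. For these indices we obtain
$$n_\ell\,\mathbb E(\widehat\rho^{(\ell)}_{\mathbf j}-\rho_{\mathbf j})^2\le c_p\,d^{p+4},$$
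where $c_p$ depends only on $p$. Under $H_0$, the sum $\sum_{\ell<m}V_d^{(\ell,m)}$ therefore has mean $O(d^{p+5})$, uniformly in the copula. By **(A)** and Markov's inequality, it is smaller than both penalties with probability tending uniformly to one. On this event both rules select their first term.

Put $a_N=n_1/N$, $\widehat Q_\ell=n_\ell(\widehat\rho^{(\ell)}_{\mathbf j_1}-\rho)$ and $\widehat S_\ell=n_\ell\widehat\sigma_\ell^2$. On the same event, whenever the denominator is positive,
$$V=\{1+o(1)\}\,\frac{\{(1-a_N)\widehat Q_1-a_N\widehat Q_2\}^2}{(1-a_N)^2\widehat S_1+a_N^2\widehat S_2}. \tag{10}$$

We now consider one sample of size $n\ge3$ and drop the index $\ell$. Write $g_i=g(Z_i)$ and $\kappa_{ij}=\kappa(Z_i,Z_j)$. The symbol $O_2(b)$ denotes a variable whose $L^2$ norm is at most an absolute constant times $b$.

**Lemma 3.** *For every copula,*
$$\widehat Q=\sum_ig_i+\frac1n\sum_{i\ne j}\kappa_{ij}+3(\tau-\rho)+O_2(n^{-1/2}),$$
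$$\widehat S^{1/2}=\Big\{\sum_i\Big(g_i+\frac2n\sum_{j\ne i}\kappa_{ij}\Big)^2\Big\}^{1/2}+O_2(\sigma+n^{-1/2}).$$

*Proof.* Let $\mu_n$ be the empirical law of the $Z_i$. Then $2\widehat U_{i,1}-1=x_{\mu_n}(Z_i)+1/n$, and similarly for the second component. By (1),
$$\widehat\rho_{\mathbf j_1}=H(\mu_n,\mu_n,\mu_n)+\frac3{n^2}=\frac{(n-1)(n-2)}{n^2}\,\widetilde\rho+\frac{3(n-1)}{n^2}\,\widehat\tau+\frac3{n^2},$$
where $\widetilde\rho$ is the U-statistic with kernel $h$ and $\widehat\tau$ is Kendall's statistic. Thus
$$\widehat Q=n(\widetilde\rho-\rho)+3(\tau-\rho)+O_2(n^{-1/2}).$$
The Hoeffding decomposition of the bounded kernel $h$ gives
$$\widetilde\rho-\rho=\frac1n\sum_ig_i+\frac1{n(n-1)}\sum_{i\ne j}\kappa_{ij}+O_2(n^{-3/2}),$$
which proves the first formula.

Next, $2\cdot\mathbf 1\{X_i\le X_k\}=1+\operatorname{sgn}(X_k-X_i)$ for $k\ne i$. By (1), up to a term not depending on $i$,
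$$M_i=\frac3{n^2}\sum_{j,k}h(Z_i,Z_j,Z_k)+O(1/n).$$
Conditionally on $Z_i$, the Hoeffding decomposition shows that the right side equals
$$3h_1(Z_i)+\frac6n\sum_{j\ne i}\{h_2(Z_i,Z_j)-h_1(Z_i)\}+O_2(1/n).$$
Up to another term not depending on $i$, this is $J_i+O_2(1/n)$, where $J_i=g_i+\frac2n\sum_{j\ne i}\kappa_{ij}$.

Now $\widehat S^{1/2}$ is the Euclidean norm of $(M_i-\bar M)_{i\le n}$. The errors $O_2(1/n)$ change this norm by $O_2(n^{-1/2})$. Removing the centring changes it by at most $\sqrt n\,|\bar J|=O_2(\sigma+n^{-1/2})$. ∎

We record two bounds. For every symmetric kernel $f$ that is centred in each argument, orthogonality gives
$$\mathbb E\Big(\frac1n\sum_{i\ne j}f_{ij}\Big)^2\le2\|f\|_2^2,\qquad\mathbb E\sum_i\Big(\frac1n\sum_{j\ne i}f_{ij}\Big)^2\le\|f\|_2^2. \tag{11}$$

### Proof of Theorem 3

**Sufficiency.** Take any sequence of copulas with $N\sigma^2\to\infty$. Since $|g|\le6$, Lindeberg's theorem and Chebyshev's inequality give, in each sample,
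$$\frac{\sum_ig_i}{\sqrt n\,\sigma}\xrightarrow{D}\mathcal N(0,1),\qquad\frac{\sum_ig_i^2}{n\sigma^2}\xrightarrow{\mathbb P}1 .$$
By (11), the other terms in Lemma 3 contribute $O_{\mathbb P}(1)$ to $\widehat Q$ and $\widehat S^{1/2}$. Hence
$$\frac{\widehat Q}{\sqrt n\,\sigma}\xrightarrow{D}\mathcal N(0,1),\qquad\frac{\widehat S}{n\sigma^2}\xrightarrow{\mathbb P}1. \tag{12}$$
By (10) and independence, $V$ converges in law to $\chi_1^2$. The limit being continuous, the convergence is uniform in $t$.

If $N^{2/3}\eta_N\to\infty$, Theorem 1 gives $N\sigma^2\ge N\eta_N^{3/2}/12\to\infty$ along every admissible sequence of copulas. This proves sufficiency.

**Necessity.** Suppose that $N^{2/3}\eta_N$ is bounded along a subsequence, and restrict attention to it. Take the copula $D_\delta$ with
$$\delta=\{\gamma^2/(24N)\}^{1/3},$$
and add independent components if $p>2$. By (9), $N\sigma^2\to\gamma^2$. For every sufficiently large constant $\gamma$, (9) also shows that $|\rho(D_\delta)|<\frac12-\eta_N$ eventually.

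Let $\xi=\operatorname{sgn}X$. Under $D_0=B_2$ we have $\tau=0$ and
$$h(Z_1,Z_2,Z_3)=\tfrac12-\tfrac12(\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3).$$
All the copulas $D_\delta$ are built from the same pair $(X,\varepsilon)$, and $\mathbb P(Y_\delta\ne Y_0)\le2\delta$. As $\delta\to0$, it follows that $\kappa_{12}\to-\frac32\xi_1\xi_2$ in $L^2$ and that $3(\tau-\rho)\to-\frac32$. Lemma 3 and (11) give
$$\widehat Q=\sum_ig_i-\tfrac32n\bar\xi^{\,2}+o_{\mathbb P}(1),\qquad\widehat S=\sum_i(g_i-3\xi_i\bar\xi)^2+o_{\mathbb P}(1).$$

By (8), $|g|\le6\delta\to0$ and $\mathbb E(g\xi)=0$. Let $a'=\lim n/N$, which is $a$ or $1-a$. Lindeberg's theorem shows that $\sum_ig_i$ and $\sqrt n\,\bar\xi$ converge to independent centred normal variables with variances $a'\gamma^2$ and $1$. In addition, $\sum_ig_i^2\to a'\gamma^2$ and $\bar\xi\sum_ig_i\xi_i\to0$ in probability.

Put $\theta^2=a(1-a)\gamma^2$. By (10), $V$ converges in law to
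$$T_\theta=\frac{(\theta\Gamma_0-R)^2}{\theta^2+R'},$$
where $\Gamma_0,\Gamma_1,\Gamma_2$ are independent standard normal variables and
$$R=\tfrac32\{(1-a)\Gamma_1^2-a\Gamma_2^2\},\qquad R'=9\{(1-a)^2\Gamma_1^2+a^2\Gamma_2^2\}.$$
Integrating out $\Gamma_0$ and using dominated convergence as $\theta\to\infty$,
$$\theta^2(\mathbb E\,T_\theta-1)=\mathbb E\,\frac{\theta^2(R^2-R')}{\theta^2+R'}\longrightarrow\mathbb E(R^2-R')=-\frac94 .$$
For large $\gamma$, the variable $T_\theta$ therefore has mean less than one, and its law is not $\chi_1^2$. The supremum in the theorem does not tend to zero. ∎

### Proof of Theorem 4

**The kernel $\kappa$ is not zero.** Let $\Lambda(x,y)=\mathbb E\{\operatorname{sgn}(X-x)\operatorname{sgn}(Y-y)\}$, a continuous function. For two points $z,z'$, put $s=\operatorname{sgn}(x-x')$ and $t=\operatorname{sgn}(y-y')$, and let $\mathcal R$ be the rectangle with opposite corners $z,z'$. The definition of $h$ gives
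$$\begin{aligned}2h_2(z,z')&=s(y-y')+t(x-x')+\Lambda(x,y')+\Lambda(x',y)\\&=\Lambda(z)+\Lambda(z')+st\,\{|x-x'|+|y-y'|-4\mu(\mathcal R)\}.\end{aligned}$$

Suppose that $g=0$ and $\kappa=0$. Then $h_2=\rho$ for almost every pair. Letting such pairs approach $(z,z)$, we find $\Lambda(z)=\rho$ at every point of the support. Consequently
$$|x-x'|+|y-y'|=4\mu(\mathcal R)$$
for almost every pair. The margins are uniform, so $2\mu(\mathcal R)\le\min(|x-x'|,|y-y'|)$. Hence $|x-x'|=|y-y'|$ for almost every pair, and by continuity for all pairs in the support.

The support is thus the graph of an isometry of $[-1,1]$. This means $Y=X$ or $Y=-X$, which we have excluded.

**The limit law.** We adapt the classical truncation argument for degenerate U-statistics [14, Section 5.5]. Write $\kappa=\sum_j\lambda_jf_j\otimes f_j$, with orthonormal eigenfunctions $f_j$. These are centred and bounded.

In Lemma 3 we have $g=0$ and $\sigma=0$. If $\kappa$ is replaced by its first $L$ terms, the central limit theorem and the law of large numbers give the joint convergence
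$$\Big(\frac1n\sum_{i\ne j}\kappa_{ij},\ \sum_i\Big(\frac2n\sum_{j\ne i}\kappa_{ij}\Big)^2\Big)\xrightarrow{D}\Big(\sum_{j\le L}\lambda_j(\Gamma_j^2-1),\ 4\sum_{j\le L}\lambda_j^2\Gamma_j^2\Big).$$
By (11), the truncation errors in $\widehat Q$ and $\widehat S^{1/2}$ tend to zero in $L^2$ as $L\to\infty$, uniformly in $n$. Hence $(\widehat Q_\ell,\widehat S_\ell)$ converges in law to $(Q_\ell,S_\ell)$. Since $S_\ell>0$ almost surely, (10) shows that $V$ converges in law to $V_\infty$.

**Part 1.** Let $a=1/2$. The variables
$$G_j=(\Gamma_{1j}+\Gamma_{2j})/\sqrt2,\qquad G'_j=(\Gamma_{1j}-\Gamma_{2j})/\sqrt2$$
are independent and standard normal. The constants in $Q_1-Q_2$ cancel, and
$$V_\infty=\frac{(\sum_j\lambda_jG_jG'_j)^2}{\sum_j\lambda_j^2(G_j^2+G_j'^2)}\le\frac{(\sum_j\lambda_jG_jG'_j)^2}{\sum_j\lambda_j^2G_j^2}.$$
Conditionally on $(G_j)$, the right side has law $\chi_1^2$. Therefore
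$$\limsup\mathbb P_C(V>t)\le\mathbb P(V_\infty\ge t)\le\mathbb P(\chi_1^2>t).$$

**Part 2.** Under $B_k$, with $k\ge2$, we have $\tau=1-2/k$ and
$$\kappa(z,z')=-\frac6k\Big(\mathbf 1\{z,z'\text{ in the same block}\}-\frac1k\Big).$$
The only nonzero eigenvalue is $-6/k^2$, with multiplicity $k-1$. Also $3(\tau-\rho)=-6(k-1)/k^2=\sum_j\lambda_j$. Thus
$$V_\infty=\frac{\{(1-a)W_1-aW_2\}^2}{4\{(1-a)^2W_1+a^2W_2\}},$$
where $W_1,W_2$ are independent $\chi^2_{k-1}$ variables. By the law of large numbers, as $k\to\infty$,
$$\frac{V_\infty}k\xrightarrow{\mathbb P}\frac{(1-2a)^2}{4\{(1-a)^2+a^2\}}>0 .$$
Hence $\liminf_N\mathbb P_{B_k}(V>t)\ge\mathbb P(V_\infty>t)\to1$. ∎

### Proof of Corollary 1

Take any sequence of copulas. By passing to subsequences, we may assume that $N\sigma^2$ either tends to infinity or stays bounded.

In the first case, $V^*\le V$ with probability tending to one, and $V$ converges in law to $\chi_1^2$ by (10) and (12).

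In the second case, Lemma 3 and (11) give $\widehat Q_\ell=O_{\mathbb P}(1)$. The numerator of $V^*$ is then $O_{\mathbb P}(1/N)$, so $V^*=O_{\mathbb P}(1/\log N)$.

This proves that $\limsup\sup_C\mathbb P_C(V^*>t)\le\mathbb P(\chi_1^2>t)$. Any fixed non-degenerate copula gives the matching lower bound. ∎

### Proof of Corollary 2

By Theorem 1, $\sigma^2$ is bounded away from zero on $\{|\rho|\le r\}$. Hence (12) holds along every sequence in this class. The statistic in question is $\widehat Q/\widehat S^{1/2}$, and the result follows. ∎
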